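# Quasi Group Codes Achieve the Sum Capacity for Computing Modulo-$2^r$ Sums and Differences over Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters send codewords over $\mathbb Z_{p^r}$. A receiver observes a linear combination of them through a symmetric memoryless channel and must recover that combination. For $r\ge2$, group codes can fall short of the cut-set bound. We prove matching inner and outer bounds for several kinds of uncertainty about the coefficients at the transmitters.

For $p=2$ and coefficients $\pm1$ of unknown sign, we give the sum capacity in closed form for every $r$ and every symmetric channel. It is achieved by quasi group codes whose indices are binomial and satisfy parity checks modulo an odd prime. If the coefficients are only known to be $\pm1$ modulo $2^k$, the sum capacity is the value of an explicit linear program. For every prime $p$ and arbitrary unknown unit coefficients, we find the whole capacity region.

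For the plain modulo-$2^r$ sum, the closed form is the exact limit of centrally symmetric codebooks. We also bound what arbitrary codebooks can gain over it, but their exact limit remains open.

## I. Introduction

Körner and Marton showed that a common linear code lets a decoder recover a sum without recovering its terms [1]. Over a finite field, the same idea meets the cut-set bound for computation over an additive multiple-access channel (MAC) [2]. Over $\mathbb Z_{p^r}$ with $r\ge2$, each subgroup places a further constraint on the rate of a group code [3], [4]. That rate can be zero on a channel of positive capacity.

Transversal group codes [5] and the quasi group codes (QGCs) of Heidari and Pradhan [6], developed further in [7], recover part of this loss by giving up closure under addition. These works prove inner bounds. They leave open how much of the loss is unavoidable. We know of no published capacity theorem for this problem on a channel where group codes miss the cut-set bound.

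We settle this question in several cases where the transmitters do not fully know their gains, as in compute-and-forward [8]. The mildest case is an unknown sign, so that the same codebooks must serve for both $X_1+X_2$ and $X_1-X_2$. Let $Z$ be a uniform input to a symmetric channel over $\mathbb Z_{2^r}$, and let $Y$ be the output. We prove that the sum capacity in this case is

$$2I(Z;Y)-\max_{1\le j\le r}\frac{I(Z\bmod 2^j;Y)}{j}+\min_{0\le j<r}\frac{I(Z;Y\mid Z\bmod 2^j)}{r-j}.$$

The converse holds for all codes under the average error criterion. The same method gives the sum capacity for every group of unit gains modulo $2^r$ that contains $-1$. It also gives the capacity region over every $\mathbb Z_{p^r}$ when the gains are arbitrary units.

For the known-gain problem of [6] with $p=2$, the formula is achievable, and it is optimal among centrally symmetric codebooks. For arbitrary codebooks it gives the gap to the cut-set bound up to an explicit factor.

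Several ingredients come from earlier work.

- The packing argument extends that of [6]. Our index sets lie in Construction A lattices [9], and their cost of half a bit per user is familiar from lattice codes for the Gaussian MAC [10].
- Green, Manners and Tao bounded the entropy of an integer vector modulo 2 by its doubling [11]. The obstruction to lifting from $\mathbb Z_2^n$ to $\mathbb Z_4^n$ was used for the GHZ game in [12], and the congruence of a sum and a difference modulo 2 in [13]. Lemma 3 below is a sharp, digit-by-digit inequality of this kind.
- The treatment of known gains uses the entropic Ruzsa inequality [14] and the two-copy method of [15], [16]. Entropic sumset inequalities also give converses for linear computation over fields in [17].

Section II gives the model. Section III presents the codes and the entropy inequalities. Sections IV and V treat uncertain and known gains, respectively. Section VI concludes, and the appendices complete the proofs.

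## II. Preliminaries

### A. Notations

Logarithms are to base 2, $p$ is a prime, and $r\ge2$. We write $[a:b]$ for the integers from $a$ to $b$, and $x^+=\max\{x,0\}$. For a vector $x$ over $\mathbb Z_{p^r}$, its reduction modulo $p^j$ is $[x]_j$. The *digit entropies* of a random vector $X$ are

$$\sigma_i(X)=H([X]_{i+1}\mid[X]_i),\qquad i\in[0:r-1].$$

They satisfy $\sum_{i\ge j}\sigma_i(X)=H(X\mid[X]_j)$, and they are unchanged by translation and negation.

We call $X$ *centrally symmetric* if it has the law of $c-X$ for some constant $c$. A codebook is centrally symmetric if its uniform distribution is. Every shifted group code and every transversal group code has this property.

### B. Definitions

**Definition 1 (Symmetric channel).** A discrete memoryless channel $V$ with input alphabet $\mathbb Z_{p^r}$ is *symmetric* if $\mathbb Z_{p^r}$ acts on its outputs so that $V(g\cdot y\mid z+g)=V(y\mid z)$.

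Every additive-noise channel $Y=Z+N$ is symmetric. Throughout, $V$ is a fixed symmetric channel. For a uniform input $Z$, put

$$C_j=I(Z;Y\mid[Z]_j),\qquad j\in[0:r].$$

Then $C_0$ is the capacity of $V$, and $C_r=0$. Define

$$\alpha=\max_{1\le j\le r}\frac{C_0-C_j}{j},\qquad \beta=\min_{0\le j<r}\frac{C_j}{r-j},\qquad \Delta=\alpha-\beta .$$

We have $0\le\beta\le C_0/r\le\alpha\le\log p$. The number $r\beta$ is the largest rate of reliable group codes for $V$ [3], [4].

Let $\mathcal H$ be a subgroup of the units of $\mathbb Z_{p^r}$. The MAC with gains $h_1,h_2\in\mathcal H$ has transition law $V(y\mid h_1x_1+h_2x_2)$. The gains are constant over the block. The receiver knows them, while the transmitters know only $\mathcal H$.

**Definition 2 (Codes and achievable rates).** A code consists of sets $\mathcal C_1,\mathcal C_2\subseteq\mathbb Z_{p^r}^n$ and one decoder for each pair of gains. The codewords $\mathbf X_i$ are independent and uniform on $\mathcal C_i$. The decoder must output $h_1\mathbf X_1+h_2\mathbf X_2$.

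A nonnegative pair $(R_1,R_2)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some code has $\frac1n\log|\mathcal C_i|\ge R_i-\epsilon$ and error probability at most $\epsilon$ for every pair of gains. The largest achievable $R_1+R_2$ is denoted by $\Sigma(\mathcal H)$.

By time sharing, the largest equal rate is $\Sigma(\mathcal H)/2$. The case $\mathcal H=\{1\}$ is the computation problem of [6], with distinct codewords for distinct messages.

For a code with error probability at most $\epsilon$, any $u\in\mathcal H$, and $\mathbf S=\mathbf X_1+u\mathbf X_2$,

$$H(\mathbf S\mid[\mathbf S]_j)\le nC_j+1+\epsilon nr\log p. \tag{1}$$

Indeed, given $[\mathbf S]_j$, each input letter lies in a known coset of $p^j\mathbb Z_{p^r}$. By symmetry and concavity, the restriction of $V$ to any such coset has capacity $C_j$. Hence $I(\mathbf S;\mathbf Y\mid[\mathbf S]_j)\le nC_j$, and Fano's inequality gives (1). Since $H(\mathbf X_i)\le H(\mathbf S)$, the case $j=0$ gives the cut-set bound $R_i\le C_0$.

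## III. Expurgated Quasi Group Codes

A QGC is a set $\{\mathbf w\mathbf G+\mathbf d:\mathbf w\in\mathcal U\}$, where $\mathbf G$ is a matrix and $\mathbf d$ is a translation. In [6], the index set $\mathcal U$ is a product of typical sets. We attach an integer vector to each index and impose parity checks on it in a different characteristic.

**Definition 3.** Fix a type class of sequences $(\mathbf b,\mathbf w)$, with $\mathbf b$ over $\mathbb Z$ and $\mathbf w$ over $\mathbb Z_{p^r}$. Fix also a matrix $\mathbf F$ over $\mathbb Z_q$, where $q$ is an odd prime. A *cell* consists of the sequences in the type class with a given syndrome $\mathbf b\mathbf F$. An *expurgated QGC* is the image of a cell under $(\mathbf b,\mathbf w)\mapsto\mathbf w\mathbf G+\mathbf d$.

### A. Properties of Expurgated Quasi Group Codes

**Lemma 1 (Packing).** Let $(B_1,W_1)$ and $(B_2,W_2)$ be independent and finitely supported on $\mathbb Z^m\times\mathbb Z_{p^r}^m$. For each $u\in\mathcal H$, fix a sign $\varepsilon_u$ and put

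$$B^u=B_1+\varepsilon_uB_2,\qquad W^u=W_1+uW_2 .$$

Let $\lambda,\rho>0$. Suppose that, for all $u\in\mathcal H$ and $j\in[0:r]$,

1. $\lambda\big(H(B^u,W^u\mid[W^u]_j)-\rho\big)<C_j$, and
2. $\lambda H(W^u\mid B^u,[W^u]_j)$ is either zero or less than $C_j$.

Then the rates $R_i=\lambda\big(H(B_i,W_i)-\rho\big)^+$ are achievable with expurgated QGCs.

*Proof.* See Appendix A. ∎

For $p=2$ and $k\in[2:r]$, define

$$\mathcal H_k=\{h\in\mathbb Z_{2^r}:h\equiv\pm1 \pmod{2^k}\}.$$

These are exactly the subgroups of the units that contain $-1$. In particular, $\mathcal H_r=\{\pm1\}$, and $\mathcal H_2$ is the group of all units.

We build indices from three kinds of layers. Each layer has a pair of rates and a *load* $L_j$ at each level $j\in[0:r]$.

| Layer | Parameters | Load $L_j$ | Rates |
|---|---|---|---|
| Private | one user | $1$ if $j=0$, otherwise $0$ | $1$ for that user, $0$ for the other |
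| Group | $0\le z\le r$ | $(r-\max\{j,z\})\log p$ | $(r-z)\log p$ each |
| Binomial | $c\ge0$, $\ell\ge1$, $c+\ell\le z\le\min\{r,c+k\}$ | number of $i\ge j$ in $[c:c+\ell-1]\cup[z:r-1]$ | $\ell-\frac12+r-z$ each |

Private and group layers are allowed for every $p$ and $\mathcal H$. Binomial layers are allowed for $p=2$ and $\mathcal H=\mathcal H_k$.

**Lemma 2 (Layers).** Give nonnegative weights to the allowed layers. If the weighted load at each level $j$ is at most $C_j$, then the weighted sum of the rate pairs is achievable with expurgated QGCs.

*Proof.* See Appendix B. ∎

### B. Properties of Arbitrary Codes

For $D\subseteq[0:r-1]$ with $0\in D$, and $s=(s_0,\dots,s_{r-1})$, define

$$f_D(s)=\sum_{i=0}^{r-1}s_i+\sum_{i=0}^{r-1}\min\{s_{i+e}:e\in D,\ i+e<r\}.$$

**Lemma 3.** Suppose that for each nonzero $e\in D$ there is $w\in\mathcal H$ such that $w-1$ is $p^e$ times a unit. Let $X_1,X_2$ be independent random vectors in $\mathbb Z_{p^r}^n$, and put

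$$s_i=\frac1{|\mathcal H|}\sum_{u\in\mathcal H}\sigma_i(X_1+uX_2).$$

Then $H(X_1)+H(X_2)\le f_D(s)$.

*Proof.* Put $S_u=X_1+uX_2$ and $\gamma_i(u)=H([X_2]_{i+1}\mid[X_2]_i,S_u)$. By the chain rule,

$$H(X_1)+H(X_2)=H(S_u,X_2)=H(S_u)+\sum_i\gamma_i(u). \tag{2}$$

Since $u$ is a unit and $X_1$ is independent of $X_2$,

$$\sigma_i(S_u)\ge H([S_u]_{i+1}\mid X_1,[X_2]_i)=\sigma_i(X_2)\ge\gamma_i(u).$$

Now take a nonzero $e\in D$ with $i+e<r$, and the corresponding $w$. We have $S_{uw}=S_u+u(w-1)X_2$. Given $(S_u,[X_2]_i)$, the vector $[S_{uw}]_{i+e}$ is therefore known, and $[S_{uw}]_{i+e+1}$ and $[X_2]_{i+1}$ determine each other. Hence

$$\gamma_i(u)=H([S_{uw}]_{i+e+1}\mid S_u,[X_2]_i)\le\sigma_{i+e}(S_{uw}).$$

The map $u\mapsto uw$ permutes $\mathcal H$. Thus the average of $\gamma_i(u)$ is at most $s_{i+e}$ for every $e\in D$ with $i+e<r$. Averaging (2) completes the proof. ∎

For $p=2$ and $\mathcal H=\{\pm1\}$, we may take $D=\{0,1\}$. For $a,b\ge1$ with $a+b\le r$,

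$$\begin{aligned}f_{\{0,1\}}(s)&=2\sum_is_i-\sum_{i=0}^{r-2}(s_i-s_{i+1})^+\\&\le2\sum_is_i-\frac1a\sum_{i<a}s_i+\frac1b\sum_{i\ge r-b}s_i .\end{aligned}\tag{3}$$

The inequality holds because the sum of positive parts is at least $s_i-s_{i'}$ whenever $i<i'$. We average this over $i<a$ and $i'\ge r-b$.

The next lemma involves the sum alone.

**Lemma 4.** Let $a,b\ge1$ with $a+b\le r$. Let $X_1,X_2$ be independent in $\mathbb Z_{2^r}^n$, and put $S=X_1+X_2$. Define

$$\delta=2H(S)-H(X_1)-H(X_2),\qquad \Lambda=\frac{H([S]_a)}a-\frac{H(S\mid[S]_{r-b})}b .$$

Then $\Lambda\le(1+2/a+2/b)\,\delta$. If $X_1$ or $X_2$ is centrally symmetric, then $\Lambda\le\delta$.

*Proof.* See Appendix C. ∎

## IV. Computation Over MAC with Uncertain Gains

Let $\mathcal P$ be the set of nonnegative vectors $s\in\mathbb R^r$ such that $\sum_{i\ge j}s_i\le C_j$ for all $j$.

**Theorem 1.** Let $V$ be a symmetric channel over $\mathbb Z_{2^r}$. For $k\in[2:r]$, put $D_k=\{0,1\}\cup[k:r-1]$. Then

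$$\Sigma(\mathcal H_k)=\max_{s\in\mathcal P}f_{D_k}(s), \tag{4}$$

and expurgated QGCs achieve this value. In particular,

$$\Sigma(\{\pm1\})=2C_0-\Delta. \tag{5}$$

*Outline of the proof.* By (1), the normalized digit entropies of a reliable code lie in $\mathcal P$ in the limit. Lemma 3 then gives the converse. For achievability, we split $s$ into its level sets and realize each level set by the layers of Lemma 2. Appendix D gives the complete proof. ∎

**Remark 1.** The maximization in (4) is a linear program, since $f_{D_k}$ is a sum of minima of linear functions. Because $\Delta\le1$, the capacity (5) is within half a bit per user of the cut-set bound, whatever the value of $r$.

When the gains may be any units, the binomial layers are not needed, and the result holds for every prime.

**Theorem 2.** Let $V$ be a symmetric channel over $\mathbb Z_{p^r}$, and let $\mathcal H$ be the group of all units. A nonnegative pair $(R_1,R_2)$ is achievable if and only if

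$$R_1\le C_0,\qquad R_2\le C_0,\qquad R_1+R_2\le C_0+r\beta .$$

*Proof.* See Appendix E. ∎

**Example 1.** Let $Y=Z\bmod2^a$ over $\mathbb Z_{2^r}$, where $1\le a<r$, and put $b=r-a$. Then $C_j=(a-j)^+$, $\alpha=1$ and $\beta=0$. A common group code has rate zero, and decoding both codewords gives $a/2$ per user. By (5), the capacity with unknown signs is $a-\frac12$ per user. More generally,

$$\Sigma(\mathcal H_k)=a+(k-b-1)^+ .$$

To check this, note that every $s\in\mathcal P$ has $s_{r-1}=0$. The $i$th minimum in $f_{D_k}$ therefore vanishes for $i<r-k$. The remaining minima sum to at most $C_{r-k+1}=(k-b-1)^+$. The indicator of $[0:a-1]$ attains the resulting bound. Thus each known bit of the gains beyond the first $b+1$ adds exactly one bit to the sum capacity.

## V. Computation Over MAC with Known Gains

We now take $p=2$ and $\mathcal H=\{1\}$. When $\Delta>0$, let $a$ be the largest $j$ that attains $\alpha$, and let $r-b$ be the smallest $j$ that attains $\beta$. Appendix D shows that $a+b\le r$.

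**Theorem 3.** Consider computing $\mathbf X_1+\mathbf X_2$ over a symmetric channel on $\mathbb Z_{2^r}$.

1. The largest sum rate achievable with centrally symmetric codebooks is $2C_0-\Delta$. The converse needs only one of the two codebooks to be centrally symmetric.
2. For arbitrary codebooks, $\Sigma(\{1\})=2C_0$ if $\Delta=0$. If $\Delta>0$, then

$$2C_0-\Delta\le\Sigma(\{1\})\le2C_0-\frac{\Delta}{1+2/a+2/b}.$$

*Proof.* See Appendix F. ∎

Take $r=64$ and $a=32$ in Example 1. The capacity per user is $16$ with arbitrary unit gains and $31.5$ with unknown signs. With known gains it lies between $31.5$ and $31.56$.

The symmetry assumption in the first part cannot be dropped in general.

**Example 2.** The channel studied in [6] has additive noise on $\mathbb Z_4$ with distribution $(0.06,0.54,0.04,0.36)$. Here $C_0\approx0.560$, $C_1\approx0.029$ and $\Delta\approx0.502$. Centrally symmetric codebooks are therefore limited to about $0.309$ per user, which is the rate of the transversal group codes of [5].

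The QGC of [6] uses Bernoulli$(0.05)$ indices and reaches about $0.33$. By Theorems 1 and 3, any code that beats the transversal rate must have two asymmetric codebooks, and it must fail when the sign of one gain is reversed.

## VI. Conclusion

For symmetric channels over $\mathbb Z_{2^r}$, we found the sum capacity for every group of unit gains that contains $-1$, and showed that expurgated QGCs achieve it. For arbitrary unit gains, we found the capacity region over every $\mathbb Z_{p^r}$. With known gains and $p=2$, the result is exact for centrally symmetric codebooks and gives two-sided bounds otherwise. We did not determine the exact capacity for known gains and arbitrary codebooks, or for unknown signs when $p$ is odd.

## Appendix A: Proof of Lemma 1

Fix a small $\eta>0$, and let $N=\lfloor\lambda n\rfloor$.

**Codebook generation.** Choose an odd prime $q$ so large that reduction modulo $q$ is injective on the supports of $B_1+B_2$ and $B_1-B_2$. Put $l=\lceil N\rho/\log q\rceil$. Choose independently and uniformly:

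- an $Nm\times l$ matrix $\mathbf F$ over $\mathbb Z_q$;
- an $Nm\times n$ matrix $\mathbf G$ over $\mathbb Z_{p^r}$;
- translations $\mathbf d_1,\mathbf d_2\in\mathbb Z_{p^r}^n$.

Independently of these and of each other, let $(\mathbf B_i,\mathbf W_i)$, $i=1,2$, consist of $N$ independent copies of $(B_i,W_i)$. Let $\mathcal A_i$ be the cell that contains $(\mathbf B_i,\mathbf W_i)$. Given the matrices, translations and cells, the two indices are independent and uniform on their cells.

With probability tending to one,

$$|\mathcal A_i|\ge2^{N(H(B_i,W_i)-\rho-2\eta)} . \tag{6}$$

Indeed, there are at most $2^{N\rho+o(N)}$ cells. Outside an event of vanishing probability, the index drawn has probability at most $2^{-N(H(B_i,W_i)-\eta)}$. Such indices in cells that violate (6) have total probability at most $2^{-N\eta+o(N)}$.

**Encoding.** User $i$ sends $\mathbf X_i=\mathbf W_i\mathbf G+\mathbf d_i$.

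**Decoding.** Given the gains, put $u=h_1^{-1}h_2$ and

$$\mathbf z(\mathbf w)=h_1\mathbf w\mathbf G+h_1\mathbf d_1+h_2\mathbf d_2 .$$

The input to $V$ is $\mathbf Z=\mathbf z(\mathbf W^u)$. The cells determine $\mathbf B^u\mathbf F=\mathbf B_1\mathbf F+\varepsilon_u\mathbf B_2\mathbf F$.

Write $E_j=H(B^u,W^u\mid[W^u]_j)$ and $E_j'=H(W^u\mid B^u,[W^u]_j)$. Let $P$ be the law of $(\mathbf B^u,\mathbf W^u)$. Let $\mathcal T$ consist of the pairs in its support that satisfy, for all $j$,

$$P(\mathbf b,\mathbf w\mid[\mathbf w]_j)\ge2^{-N(E_j+\eta)},\qquad P(\mathbf w\mid\mathbf b,[\mathbf w]_j)\ge2^{-N(E'_j+\eta)} .$$

Let $V_j(y\mid z)$ be the average of $V(y\mid\cdot)$ over $z+p^j\mathbb Z_{p^r}$. The decoder looks for a unique $(\mathbf b,\mathbf w)\in\mathcal T$ with the correct syndrome such that

$$V^n(\mathbf Y\mid\mathbf z(\mathbf w))\ge2^{n(C_j-\eta)}\,V_j^n(\mathbf Y\mid\mathbf z(\mathbf w))\quad\text{for all }j\in[0:r]. \tag{7}$$

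**Error analysis.** Since $h_1\mathbf d_1$ is uniform, $(\mathbf Z,\mathbf Y)$ is an i.i.d. input-output pair with uniform input. It is independent of $\mathbf F$, $\mathbf G$ and the indices. By the law of large numbers, the true pair passes all tests with probability tending to one.

Condition on the indices and on $(\mathbf Z,\mathbf Y)$, and consider a false pair $(\mathbf b,\mathbf w)\in\mathcal T$. Let $j\le r$ be the largest integer with $[\mathbf w]_j=[\mathbf W^u]_j$. Then $\mathbf z(\mathbf w)$ is uniform on $\mathbf Z+p^j\mathbb Z_{p^r}^n$. By Markov's inequality, it passes the $j$th test in (7) with probability at most $2^{-n(C_j-\eta)}$. For this value of $j$ there are two cases.

- There are at most $2^{N(E_j+\eta)}$ false pairs with $\mathbf b\ne\mathbf B^u$. Each has the correct syndrome with probability $q^{-l}\le2^{-N\rho}$, independently of $\mathbf G$.
- There are at most $2^{N(E'_j+\eta)}$ false pairs with $\mathbf b=\mathbf B^u$. There are none if $E'_j=0$, since $\mathcal T$ lies in the support of $P$.

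For small $\eta$, the two hypotheses make the union bound tend to zero. There are finitely many pairs of gains. We can therefore fix matrices, translations and cells for which (6) holds and every decoder recovers $(\mathbf B^u,\mathbf W^u)$ with error probability at most $\epsilon_n\to0$.

It remains to make the codewords distinct. The pair $(\mathbf B^1,\mathbf W^1)$ and either user's index determine the other user's index. By simulating the other user and the channel, we can thus guess the index of user $i$ from $\mathbf X_i$ with success probability at least $1-\epsilon_n$. Hence $\mathcal A_i$ has at least $(1-\epsilon_n)|\mathcal A_i|$ distinct images.

Keep one index for each image. The codewords are now uniform on the two QGCs, and the error probability is at most $\epsilon_n/(1-\epsilon_n)^2$. Letting $\eta\to0$ in (6) gives the stated rates. ∎

## Appendix B: Proof of Lemma 2

For each layer we define scalar variables $(B_i,W_i)$ and a check rate $\rho_0$ such that

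$$H(B^u,W^u\mid[W^u]_j)-\rho_0\le L_j+o(1),\qquad H(W^u\mid B^u,[W^u]_j)\le L_j . \tag{8}$$

In addition, $H(B_i,W_i)-\rho_0$ will equal the tabulated rate up to $o(1)$. Here $o(1)$ refers to a parameter $M\to\infty$.

For private and group layers, take $B_i=0$ and $\rho_0=0$. In a private layer, one $W_i$ is uniform on $\{0,1\}$ and the other is zero. In a group layer, both are uniform on $p^z\mathbb Z_{p^r}$. In each case (8) holds with equality and no error term.

For a binomial layer, let $B_i$ be Binomial$(M,\frac12)$ and let $U_i$ be uniform on $\mathbb Z_{2^r}$, all independent. Put

$$W_i=2^cB_i+2^zU_i,\qquad \rho_0=H(B_1+B_2)-\ell .$$

Choose $\varepsilon_u$ so that $u\equiv\varepsilon_u\pmod{2^k}$. Since $z\le c+k$, the term $2^c(u-\varepsilon_u)B_2$ lies in $2^z\mathbb Z_{2^r}$. Therefore

$$W^u=2^cB^u+U',$$

where $U'$ is uniform on $2^z\mathbb Z_{2^r}$ and independent of $B^u$. The second entropy in (8) is thus $r-\max\{j,z\}\le L_j$.

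For either sign, $B^u$ is a translate of a Binomial$(2M,\frac12)$ variable. As $M\to\infty$, it becomes uniform modulo $2^r$. Hence $H([W^u]_j)=(j-c)^+-o(1)$, and

$$H(B^u,W^u\mid[W^u]_j)-\rho_0=\ell+r-z-(j-c)^++o(1).$$

The set $[c:c+\ell-1]\cup[z:r-1]$ has $\ell+r-z$ elements, of which at most $(j-c)^+$ lie below $j$. This proves the first bound in (8).

The entropy of Binomial$(M,\frac12)$ is $\frac12\log(\pi eM/2)+o(1)$. It follows that $\rho_0>0$ for large $M$, and that

$$H(B_i,W_i)-\rho_0=\ell-\tfrac12+r-z+o(1).$$

Now replace each positive weight by a slightly smaller positive rational. At each level $j$, the total load is then either zero or less than $C_j$. Write the weights as integer multiples of a common $\lambda>0$. Form vectors $(B_i,W_i)$ with the corresponding number of independent coordinates for each layer.

All the entropies above add over coordinates. Let $\rho$ be the sum of the check rates plus a small $\eta>0$. By (8), both hypotheses of Lemma 1 hold for large $M$. Finally, let $M\to\infty$, let $\eta\to0$, and let the weights approach their original values. ∎

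## Appendix C: Proof of Lemma 4

Suppose first that one variable is centrally symmetric. Then $X_1-X_2$ has the law of a translate of $S$ or of $-S$, so it has the same digit entropies as $S$. Lemma 3 with $\mathcal H=\{\pm1\}$, followed by (3), gives $\Lambda\le\delta$.

For the general case, put $\kappa=1+2/a+2/b$. With $n$ fixed, let $\mu$ be the supremum of $\Lambda-\kappa\delta$ over all independent pairs. It is finite, and we show that $\mu\le0$.

Let $(X_1',X_2')$ be an independent copy of $(X_1,X_2)$, with sum $S'$. Put $T_i=X_i-X_i'$ and $T=(T_1,T_2)$, so that $T_1+T_2=S-S'$.

Write $\delta',\Lambda'$ for the quantities of the centrally symmetric pair $(T_1,T_2)$. Given $T$, the variables $X_1$ and $X_2$ are independent. Write $\delta'',\Lambda''$ for the quantities of this conditional pair, averaged over $T$. Then

$$\Lambda'\le\delta',\qquad \Lambda''\le\kappa\delta''+\mu. \tag{9}$$

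The chain rule gives $2H(X_i)=H(T_i)+H(X_i\mid T_i)$ and $2H(S)\ge H(S-S')+H(S\mid T)$. Hence

$$\delta'+\delta''\le2\delta. \tag{10}$$

The entropic Ruzsa inequality [14] states that independent variables $A,B,C$ in an abelian group satisfy

$$H(A-B)\le H(A-C)+H(C-B)-H(C).$$

Taking $(A,B,C)=(X_1,X_1',-X_2)$ gives $H(T_1)-H(X_1)\le\delta$. The same holds for the second user. In particular $\delta\ge0$, and

$$I(S;T)\le I(X_1;T_1)+I(X_2;T_2)\le2\delta. \tag{11}$$

By (11), $H(S-S')-H(S)=I(S;S-S')\le2\delta$. Also $H([S-S']_j)\ge H([S]_j)$ for every $j$. These two facts give

$$\Lambda'\ge\Lambda-2\delta/b.$$

Conditioning on $T$ lowers $H([S]_a)$ by at most $2\delta$, and it does not raise $H(S\mid[S]_{r-b})$. Thus

$$\Lambda''\ge\Lambda-2\delta/a.$$

By (9) and (10), $\kappa\Lambda'+\Lambda''\le2\kappa\delta+\mu$. Substituting the last two bounds and using $\kappa\ge1$, we obtain

$$(\kappa+1)\Lambda\le2\kappa\Big(1+\frac1a+\frac1b\Big)\delta+\mu=\kappa(\kappa+1)\delta+\mu .$$

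Taking the supremum over all pairs gives $(\kappa+1)\mu\le\mu$, so $\mu\le0$. ∎

## Appendix D: Proof of Theorem 1

### A. Converse

The group $\mathcal H_k$ contains $-1$, and it contains $1+2^e$ for $k\le e<r$. Lemma 3 therefore applies with $D=D_k$.

Take codes whose lengths tend to infinity and whose error probabilities tend to zero. Divide the vector $s$ of Lemma 3 by $n$ and pass to a convergent subsequence. By (1), averaged over $u$, the limit lies in $\mathcal P$. Since $f_{D_k}$ is continuous and positively homogeneous, $R_1+R_2\le\max_{\mathcal P}f_{D_k}$.

### B. Achievability

We first show that every $A\subseteq[0:r-1]$ admits a collection of layers with sum rate at least $f_{D_k}(1_A)$ and load at most $|A\cap[j:r-1]|$ at each level $j$.

Let $z\in[0:r]$ be the least integer with $[z:r-1]\subseteq A$. If $z\ge1$, then $z-1\notin A$. Split the rest of $A$ into

$$J=A\cap[z-k:z-2],\qquad K=A\cap[0:z-k-1].$$

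For $i\in K$, we have $z-1-i\in D_k$, so the $i$th minimum in $f_{D_k}(1_A)$ is zero. If $J$ is nonempty, the minimum also vanishes at $i=\max J$, because $i+1\notin A$. It vanishes outside $A$ as well. Hence

$$f_{D_k}(1_A)\le|K|+(2|J|-1)^++2(r-z). \tag{12}$$

Use $|K|$ private layers. If $J$ is empty, add the group layer with parameter $z$. Otherwise add the binomial layer with $c=\min J$, $\ell=|J|$ and this $z$. It is allowed, since $c+\ell\le z\le c+k$.

The sum rate of these layers equals the right side of (12). Their load is obtained from $A$ by moving the elements of $K$ to position 0 and those of $J$ to $[c:c+\ell-1]$. No element moves upward, so the load at level $j$ is at most $|A\cap[j:r-1]|$.

Now let $s\in\mathcal P$, and put $A_t=\{i:s_i\ge t\}$ for $t>0$. Then

$$s=\int_0^\infty1_{A_t}\,dt,\qquad f_{D_k}(s)=\int_0^\infty f_{D_k}(1_{A_t})\,dt .$$

Weight the layers of each nonempty set $A$ by the length of $\{t:A_t=A\}$. The total load at level $j$ is at most $\sum_{i\ge j}s_i\le C_j$, and the sum rate is at least $f_{D_k}(s)$. Lemma 2 proves (4).

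### C. The Closed Form

Let $\phi$ be the least concave majorant on $[0,r]$ of the points $(j,C_0-C_j)$. Then $\phi(0)=0$ and $\phi(r)=C_0$. Its first slope is $\alpha$ and its last slope is $\beta\ge0$.

The vector $s_i=\phi(i+1)-\phi(i)$ is nonincreasing. It lies in $\mathcal P$, because $\sum_{i\ge j}s_i=C_0-\phi(j)\le C_j$. By the identity in (3), $f_{\{0,1\}}(s)=2C_0-\Delta$.

If $\Delta=0$, this meets the cut-set bound. Otherwise take $a$ and $b$ as in Section V. The function $\phi$ has slope $\alpha$ on $[0,a]$ and the smaller slope $\beta$ on $[r-b,r]$, so $a+b\le r$. For any $s\in\mathcal P$, write $t_j=\sum_{i\ge j}s_i\le C_j$. Then (3) gives

$$f_{\{0,1\}}(s)\le\Big(2-\frac1a\Big)t_0+\frac{t_a}a+\frac{t_{r-b}}b\le2C_0-\alpha+\beta .$$

This proves (5). ∎

## Appendix E: Proof of Theorem 2

The individual bounds are the cut-set bounds. Since $1+p^e$ is a unit for each $e\ge1$, Lemma 3 applies with $D=[0:r-1]$. As in Appendix D, there is $s\in\mathcal P$ with

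$$R_1+R_2\le C_0+\sum_i m_i,\qquad m_i=\min_{i'\ge i}s_{i'} .$$

The sequence $m_i$ is nondecreasing and satisfies $m_i\le s_i$. Therefore, for every $j<r$,

$$\frac1r\sum_im_i\le\frac1{r-j}\sum_{i\ge j}m_i\le\frac{C_j}{r-j}.$$

Thus $\sum_im_i\le r\beta$, which proves the converse.

For achievability, give weight $\beta/\log p$ to the group layer with $z=0$. Give weight $C_0-r\beta$ to the private layer of user 1. The load is $C_0$ at level 0, and it is $(r-j)\beta\le C_j$ at each level $j\ge1$. Lemma 2 gives the rate pair $(C_0,r\beta)$. Exchanging the users and time sharing gives the rest of the region. ∎

## Appendix F: Proof of Theorem 3

**Converse.** If $\Delta=0$, the cut-set bound suffices. Otherwise put $\kappa=1$ if one codebook is centrally symmetric, and $\kappa=1+2/a+2/b$ in general. Let $\mathbf S=\mathbf X_1+\mathbf X_2$ and $t_j=H(\mathbf S\mid[\mathbf S]_j)$. Lemma 4 gives

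$$\log|\mathcal C_1|+\log|\mathcal C_2|\le\Big(2-\frac1{\kappa a}\Big)t_0+\frac{t_a}{\kappa a}+\frac{t_{r-b}}{\kappa b}.$$

All three coefficients are positive. Applying (1) and passing to the limit yields $R_1+R_2\le2C_0-\Delta/\kappa$.

**Achievability.** A code for $\mathcal H=\{\pm1\}$ is also a code for $\mathcal H=\{1\}$. Theorem 1 therefore gives the sum rate $2C_0-\Delta$. It remains to make both codebooks centrally symmetric.

We may assume $C_0>0$. Then $V(\cdot\mid0)\ne V(\cdot\mid1)$, since otherwise symmetry would make all rows of $V$ equal. Let $(\mathcal C_1,\mathcal C_2)$ be a code for $\mathcal H=\{\pm1\}$. Let $\mathbf 0$ and $\mathbf 1$ be the constant vectors of length $\lceil\sqrt n\rceil$, and define

$$\mathcal C_1'=\{(\mathbf 0,\mathbf 0,\mathbf x),\ (\mathbf 1,\mathbf 0,-\mathbf x):\mathbf x\in\mathcal C_1\},$$

$$\mathcal C_2'=\{(\mathbf 0,\mathbf 0,\mathbf x),\ (\mathbf 0,\mathbf 1,-\mathbf x):\mathbf x\in\mathcal C_2\}.$$

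These satisfy $\mathcal C_1'=(\mathbf 1,\mathbf 0,0^n)-\mathcal C_1'$ and $\mathcal C_2'=(\mathbf 0,\mathbf 1,0^n)-\mathcal C_2'$. The receiver decodes the two headers with vanishing error probability and so learns both signs. It then applies the original decoder for those signs. The limiting rates are unchanged. ∎
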